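# The Rotation Angles of the Daubechies Filters and a Quantization Rule for Monotone Minimum Phase Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthonormal wavelet filter of length $2N$ factors into $N$ plane rotations, with angles $\theta_1,\dots,\theta_N$. The first part treats minimum phase filters with monotone magnitude response. We show that $\theta_k$ approximately solves $\nu(\theta)=k-\frac12$, where $\nu$ is an Abel transform of the attenuation. The constants in the error bounds do not depend on the filter. The bounds require an explicit parameter to be large and, for angles near $\pi/2$, a lower bound on the steepness of the attenuation.

The second part treats the minimum phase Daubechies filters. We prove that $\theta_k=\min(\pi k/N,\pi/2)+O(N^{-1/2})$ uniformly in $k$ as $N\to\infty$, and that this rate is sharp. Away from the ends of the linear part we find the next terms. Beyond $k=N/2$ the angles approach $\pi/2$ at least at a Gaussian rate, so almost half of the rotations can be omitted with a small error and no loss of orthogonality.

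# Chapter 1. Preliminaries and the Problem

## 1.1. The angles of a filter

An *orthonormal filter* is a real polynomial $H(z)=\sum_{n=0}^{2N-1}h_nz^n$ with
$$H(z)H(1/z)+H(-z)H(-1/z)=2.$$
It has *minimum phase* if it has no zeros in $|z|<1$. We take $h_0>0$.

Put $H_0=H$. Given $H_{k-1}$, define $\theta_k\in(0,\pi)$ by $\cot\theta_k=H_{k-1}'(0)/H_{k-1}(0)$, and rotate each pair of coefficients with indices $2j,2j+1$ through $\theta_k$. The first coefficient becomes zero. Dropping it gives $H_k$, with $H_k(0)>0$. One ends with $H_N=1$, and $\theta_k=\pi/2$ for $k>N$.

This is the lattice factorization of Vaidyanathan and Hoang [14], in the form used by Fossgaard [6]. The parameters of [6] are $\alpha_k=\tan\theta_k$ for $k<N$, and $\alpha_N=-\cot\theta_N$.

The *Daubechies filter* with $N$ vanishing moments [2] is the minimum phase filter with
$$|H(e^{i\omega})|^2=1+D(\cos\omega),\qquad D(x)=\gamma\int_0^x(1-u^2)^{N-1}du,\qquad D(1)=1.$$
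Stirling's formula gives $2N/\gamma=\sqrt{\pi N}\,(1+O(1/N))$.

## 1.2. Formulation of the problem

Appendix A of [6] lists the $\alpha_k$ of the Daubechies filters for $2\le N\le10$. In every list $\alpha_1,\dots,\alpha_{N-1}$ are positive and increasing. We ask what law these numbers follow. The answer, Theorem 3.1, is that the angles climb in steps of about $\pi/N$ until they reach $\pi/2$, and then stay there.

Evenbly and White [5] tabulate the same angles for $N\le10$ and remark that they show patterns. Asymptotics of the zeros, phase and coefficients of the filters are given in [8], [10], [12]. These do not directly give the angles, which come from $N$ nonlinear steps starting with exponentially small coefficients. We know of no earlier determination of their limit.

## 1.3. The counting function

Let $A(\omega)=\log|H(e^{i\omega})/H(-e^{i\omega})|$ be the attenuation. Note that $A(\pi/2)=0$.

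**Definition 1.1.** Let $m\ge0$. A minimum phase orthonormal filter is *$m$-monotone* if $A$ is finite and $-A'(\omega)\ge m\cot\omega$ on $(0,\pi/2)$.

For $m=0$ this only says that $|H(e^{i\omega})|$ is nonincreasing on $[0,\pi]$. Put $d\mu=-A'(\omega)\,d\omega$ on $(0,\pi/2)$, so that $\int\omega\,d\mu<\infty$. For $0\le\theta<\pi/2$ define
$$\kappa=\frac{\sin\theta\sin\omega}{\sqrt{1-\sin^2\theta\sin^2\omega}},\qquad \nu(\theta)=\frac1\pi\int\kappa\,d\mu,\qquad \Lambda=\nu'(\theta)\sin\theta\cos^2\theta. \tag{1.1}$$
We have $0\le\kappa\le\tan\theta$ and $\partial_\theta\kappa=\kappa(1+\kappa^2)\cot\theta$. In particular $\Lambda\ge\nu(\theta)\cos^3\theta$.

## 1.4. Cauchy integrals

Let $\Sigma$ be a connected subset of the unit disc, made of at most $n_0$ arcs of real algebraic curves of degree at most $n_0$. By Crofton's formula, its length in any disc of radius $h$ is at most $Ch$. For
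$$Q(z)=\frac1{2\pi i}\int_\Sigma\frac{F(w)\,dw}{w-z}$$
we then have, in $L^2(\Sigma)$ and with $C$ depending only on $n_0$,
$$\|Q_\pm\|_2+\|Q(-1/z)\|_2\le C\|F\|_2. \tag{1.2}$$
The bound for the boundary values $Q_\pm$ is David's theorem [3]. The other term has kernel $z/(1+zw)$, so its bound follows from Carleson's embedding $H^2\subset L^2(\Sigma)$ and the dual statement [7].

# Chapter 2. A Quantization Rule for the Angles

## 2.1. Introduction

**Notation.** In this chapter $H$ is $m$-monotone, $k\ge1$ is an integer and $\nu(\theta)=k$. We write $s=\sin\theta$ and $c=\cos\theta$. We fix $\delta>0$ and assume that $(m+1)c^2\ge\delta$ and that $\Lambda$ is large. Positive constants $b,C$ depend only on $\delta$. Put
$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad J=\sigma_1\sigma_3,\quad e_\pm=\frac1{\sqrt2}\binom{1}{\pm1},$$
$$X=\frac{z^{-1}-z}2,\qquad Y=\frac{z^{-1}+z}2,\qquad t=sX,\qquad r=\sqrt{1+t^{-2}}.$$
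Branches are principal unless stated otherwise.

The function $X$ maps the unit disc conformally onto the complement of $[-i,i]$ in the sphere, and the right half disc onto the right half plane. The map $t\mapsto r$ takes the first quadrant onto the fourth. The *cut* is the set where $t$ is imaginary and $|t|\ge1$. In the disc it is the segment between $\pm i\tan(\theta/2)$. Subscripts $R$ and $L$ refer to its right and left sides.

We call a matrix function $U$ *symmetric* if
$$U(-z)=\sigma_1U(z)\sigma_1,\qquad U(-1/z)=\sigma_3U(z)\sigma_3.$$

**The idea.** The product of the first $k$ rotations solves a Riemann–Hilbert problem whose only datum is $H(-z)/H(z)$. We treat it by the Deift–Zhou steepest descent method with the usual Airy parametrix, as in [4].

Recovering a slowly varying potential by an Abel transform is a familiar idea in semiclassical inverse scattering. The closest works we know are [9] and [13], on the Zakharov–Shabat equation. Here we use the exact data of a discrete system, and we need bounds that survive as $\theta\to0$ and $\theta\to\pi/2$. They come from writing the phase as a positive mixture of elementary functions and choosing a contour that suits all of them.

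## 2.2. The transfer matrix

Let $v_j=(H_j(z),H_j(-z))^t$. One step of §1.1 reads
$$zv_j=L(\theta_j)v_{j-1},\qquad L(\vartheta)=\sigma_3\cos\vartheta+(Y\sigma_1-X)\sin\vartheta .$$
Here $\det L=-1$ and
$$Le_+=z\sin\vartheta\,e_++\cos\vartheta\,e_-,\qquad Le_-=\cos\vartheta\,e_+-z^{-1}\sin\vartheta\,e_-. \tag{2.1}$$
Put $T=L(\theta_k)\cdots L(\theta_1)$. Then $z^kT$ is a polynomial, $Tv_0=z^kv_k$, and $U=T\sigma_3^k$ is symmetric with determinant 1. By the definition of $\theta_{k+1}$, and by induction from (2.1), we have up to scalar factors
$$v_k\parallel e_++z\cot\theta_{k+1}\,e_-+O(z^2),\qquad U\tbinom01\parallel e_--z\cot\theta_k\,e_++O(z^2). \tag{2.2}$$

## 2.3. The phase

In the unit disc,
$$\psi(z):=\frac12\log\frac{H(z)}{H(-z)}=\frac1\pi\int\arctan\frac{\sin\omega}{X}\,d\mu. \tag{2.3}$$
Indeed, the real part of the integrand is the bounded harmonic function equal to $\pm\pi/2$ on the arcs $|\arg(\pm z)|<\omega$ and to zero elsewhere on the circle. So the real parts of both sides are the same Poisson integral, and both sides vanish at $0$.

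Define
$$G(z)=\int_0^\theta\operatorname{arsinh}(X\sin u)\,\nu'(u)\,du.$$
This function is odd, analytic off the cut, and invariant under $z\mapsto-1/z$. For $\operatorname{Re}t>0$,
$$\psi-G=\frac1\pi\int(\arctan\kappa r-\kappa\operatorname{arsinh}t)\,d\mu.$$
To see this, write $\kappa r=\sin\omega\,\sqrt{s^2+X^{-2}}\big/\sqrt{1-s^2\sin^2\omega}$. Differentiation gives $\partial_s\arctan\kappa r=\kappa\,\partial_s\operatorname{arsinh}(sX)$. So the two sides have the same $\theta$-derivative, and they agree at $\theta=0$ by (2.3).

For $\operatorname{Re}t>0$ and $\pm\operatorname{Im}t>0$ we have $\operatorname{arsinh}t=\operatorname{artanh}r\pm i\pi/2$. Hence
$$G=\psi-f(r)\pm\frac{i\pi k}2,\qquad f(r)=\frac1\pi\int(\arctan\kappa r-\kappa\operatorname{artanh}r)\,d\mu. \tag{2.4}$$
Moreover
$$f'(r)=-\frac{r^2}{\pi}\int\frac{\kappa(1+\kappa^2)\,d\mu}{(1+\kappa^2r^2)(1-r^2)},\qquad B:=\frac1\pi\int\kappa(1+\kappa^2)\,d\mu=\frac\Lambda{c^3}. \tag{2.5}$$

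Since $\kappa\le1/c$, on $|r|\le c/10$ the functions $f'$ and $f$ equal $-Br^2$ and $-Br^3/3$ with relative error below $0.03$. Therefore
$$\zeta=(-3f/2)^{2/3}=(B/2)^{2/3}r^2+\cdots$$
is a starlike univalent function of $r^2$ there. The set $|r|\le c/10$ has two components in the unit disc, $\mathcal D$ around $t=i$ and $-\mathcal D$ around $t=-i$. On their boundaries $|f|\asymp\Lambda$.

## 2.4. The contour

In the $r$-plane, follow the curve $\arg\zeta=-2\pi/3$ from $0$ to the point $r_1$ with $|r_1|=c/10$. Then $|\arg r_1+\pi/3|<0.02$ and $f(r_1)\ge b\Lambda$. Continue along the circle
$$\frac{2\operatorname{Re}r}{1+|r|^2}=\tau \tag{2.6}$$
through $r_1$, with $|r|$ increasing, until the real axis is reached. Note that $\tau\asymp c$.

In the $t$-plane this path joins $i$ to a positive number. With its reflections in the two axes it forms a closed curve $\Gamma$, which bounds a lens around $(-i,i)$. The lens contains the image of the unit circle. The cut divides the rest of the disc into two parts, $\Omega_R$ and $\Omega_L$.

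Put $\rho=(-1)^ke^{-2\psi}$, and define $Z$ in the lens, in $\Omega_R$ and in $\Omega_L$ by
$$Ue^{G\sigma_3},\qquad U\begin{pmatrix}1&0\\\rho&1\end{pmatrix}e^{G\sigma_3},\qquad U\begin{pmatrix}1&\rho^{-1}\\0&1\end{pmatrix}e^{G\sigma_3},$$
respectively. Extend $Z$ to $|z|>1$ as a symmetric function. This creates no jump on the unit circle.

The function $Z$ is bounded. Indeed $U(1,\rho)^t=z^kv_k/H$, while $|z^ke^G|$ is bounded above and below near $0$ in $\Omega_R$ by (2.4).

On the cut, (2.4) and the oddness of $G$ give $G_L-G_R=2f$ and $\rho e^{G_L+G_R}=1$. So the jumps on the right half of $\Gamma$ and on the cut are
$$Z_{\Omega}=Z_{\rm lens}\begin{pmatrix}1&0\\e^{-2f}&1\end{pmatrix},\qquad Z_L=Z_R\begin{pmatrix}e^{2f}&1\\-1&0\end{pmatrix}. \tag{2.7}$$
On the left half of $\Gamma$ the first matrix is transposed.

## 2.5. The approximation

**Away from the endpoints.** Put $M=e^{\beta J}$, where $\beta=\frac12\arctan(Y\tan\theta)$. This function is symmetric and analytic off the cut, and $M_L=M_RJ^{-1}$. Also
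$$\cos2\beta=\frac c{\sqrt{1+t^2}},\qquad\sin2\beta=\frac{sY}{\sqrt{1+t^2}}. \tag{2.8}$$
Outside $\pm\mathcal D$ we have $|1+t^2|=|r^2/(r^2-1)|\ge c^2/101$, so $|M^{\pm1}|\le C$ there.

**Near the endpoints.** In $\mathcal D$ take $-2\pi<\arg\zeta<0$ and $\eta=\frac23\zeta^{3/2}$. Then $\eta=-f$ on the right and $\eta=f$ on the left. Let $\mathbf y_0,\mathbf y_\pm$ be the columns $(y,y')^t$ formed from
$$y_0=2\sqrt\pi\operatorname{Ai}(\zeta),\qquad y_\pm=\sqrt\pi\,(\operatorname{Bi}\mp i\operatorname{Ai})(\zeta).$$
In $\Omega_R$, in the lens and in $\Omega_L$, let $\Psi$ be
$$(\mathbf y_0,-i\mathbf y_-)e^{\eta\sigma_3},\qquad(i\mathbf y_+,-i\mathbf y_-)e^{\eta\sigma_3},\qquad(i\mathbf y_+,\mathbf y_0)e^{\eta\sigma_3},$$
respectively. Since $y_0=iy_+-iy_-$, the function $\Psi$ has the same jumps as $Z$. The Airy expansions [11, §9.7], whose first coefficients are $5/72$ and $-7/72$, give
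$$\Psi=\zeta^{-\sigma_3/4}V\Big(I+\frac{\sigma_3-6i\sigma_1}{72\eta}+O(\eta^{-2})\Big),\qquad V=\begin{pmatrix}1&-i\\-1&-i\end{pmatrix}.$$
The matrix $E=MV^{-1}\zeta^{\sigma_3/4}$ has no jump and is $O(|\zeta|^{-1/2})$ at $\zeta=0$. Thus it is analytic in $\mathcal D$.

**The remainder.** Put $R=Z(E\Psi)^{-1}$ in $\mathcal D$, define $R$ by symmetry in the three images of $\mathcal D$, and put $R=ZM^{-1}$ elsewhere. Then $R$ is bounded and symmetric, with determinant 1.

In the unit disc its jumps lie on a contour $\Sigma$ of the kind described in §1.4. This consists of the two loops $\partial(\pm\mathcal D)$ and the parts of $\Gamma$ and of the cut outside them. Orient the loops clockwise, and orient the rest so that $z\mapsto-z$ preserves orientation. Write $R_+=R_-(I+\Delta)$, and put
$$\Delta^*=\frac{M(\sigma_3-6i\sigma_1)M^{-1}}{72\eta}\quad\text{on }\partial\mathcal D. \tag{2.9}$$
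Extend $\Delta^*$ by symmetry to the other loop, and by zero to the rest of $\Sigma$.

**Proposition 2.1.** *With $W=1+|Y|\tan\theta$, we have on $\Sigma$*
$$|\Delta^*|\le C\Lambda^{-1}W^{-4},\qquad|\Delta-\Delta^*|\le C\Lambda^{-2}W^{-4},\qquad\int_\Sigma W^{-2}|dz|\le Csc.$$

*Proof.* We use the identity $s^2Y^2=1+t^2-c^2$. On the loops it gives $W\le C$, and the first two bounds follow from $|\eta|\asymp\Lambda$.

On the cut, $|\Delta|\le Ce^{2f}$. Put $u=\operatorname{artanh}r\ge c/10$, so that $|t|=\cosh u$ and $W\le3e^{u/c}$. By (2.5), $-df/du\ge Bc^2/101$. Hence $f\le-b\Lambda u/c$, and $|\Delta|\le Ce^{-b\Lambda}W^{-4}$ for large $\Lambda$.

On $\Gamma$, $|\Delta|\le Ce^{-2\operatorname{Re}f}$. Along (2.6),
$$2\operatorname{Re}f=\frac1\pi\int(\chi-\kappa\operatorname{artanh}\tau)\,d\mu,\qquad\cot\chi=\frac{1-\kappa^2|r|^2}{\kappa\tau(1+|r|^2)},$$
where $\chi=2\operatorname{Re}\arctan\kappa r\in(0,\pi)$. For every $\kappa$, the angle $\chi$ increases with $|r|$. It is below $1/4$ at $r_1$, and at least $\pi/2$ when $\kappa|r|\ge1$. The last condition means $s^2(1+|r|^2)\sin^2\omega\ge1$. Since $d\mu\ge m\cot\omega\,d\omega$, we obtain
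$$2\operatorname{Re}f\ge b\Lambda+\frac m{2\pi}\log^+\big(s^2(1+|r|^2)\big). \tag{2.10}$$

On this arc $\operatorname{Re}\operatorname{arsinh}t=\frac12\operatorname{artanh}\tau$, so $bc\le|t|\le2$. With $q=\min(|r|,1)$ it follows that $W\le C(1+q/c)$. If $q\le10c$, then $W\le C$. Otherwise $s^2(1+|r|^2)\ge e^{q^2/4}$, and $mq^2\ge\delta q^2/c^2-1$. In both cases (2.10) gives $|\Delta|\le Ce^{-b\Lambda}W^{-4}$.

For the integral, suppose first that $c\ge1/10$. Then $|z|\le s/|t|\le Cs$ on $\Sigma$, so $\Sigma$ has length at most $Cs$. If $c<1/10$, then $W\ge b(1+\operatorname{dist}(z,\pm i)/c)$, and we sum the length bound of §1.4 over dyadic annuli. $\square$

## 2.6. The rule

The construction leads to the following theorem.

**Theorem 2.1.** *For each $\delta>0$ there is a constant $C_\delta$ with the following property. Let $H$ be $m$-monotone, let $k\ge1$ be an integer, and let $\theta\in(0,\pi/2)$ satisfy $\nu(\theta)=k$. If $(m+1)\cos^2\theta\ge\delta$ and $\Lambda\ge C_\delta$, then*
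$$|\theta_k+\theta_{k+1}-2\theta|\le C_\delta\frac{\sin\theta\cos\theta}{\Lambda^2},\qquad\big|(\theta_{k+1}-\theta_k)\,\nu'(\theta)-1\big|\le\frac{C_\delta}\Lambda.$$

*Proof.* Let $F=R_+-R_-=R_-\Delta$, and let $Q$ be its Cauchy integral. By Liouville's theorem,
$$R(z)=\lambda+Q(z)+\sigma_3Q(-1/z)\sigma_3.$$
By symmetry the constant $\lambda$ commutes with $\sigma_1$ and $\sigma_3$, so it is a scalar. From (1.2),
$$\|F\|_2\le|\lambda|\,\|\Delta\|_2+C\Lambda^{-1}\|F\|_2.$$
Thus $\lambda=0$ would force $R=0$, and we may divide $R$ by $\lambda$. After this, $\|R_--I\|_2\le C\sqrt{sc}/\Lambda$.

We have $|Y|\le W\cot\theta$, $|X|\le W/s$ and $1/|z|\le2W/s$. Proposition 2.1 and the Cauchy–Schwarz inequality therefore give
$$\int_\Sigma|F|\,W\frac{|dz|}{|z|}\le\frac{Cc}\Lambda,\qquad\int_\Sigma|F-\Delta^*|\,W\frac{|dz|}{|z|}\le\frac{Cc}{\Lambda^2}. \tag{2.11}$$

Write $F=F_0+F_1\sigma_1+F_2J+F_3\sigma_3$, and put $[g]=\frac1{2\pi i}\int_\Sigma g\,dz/z$. The functions $F_0,F_1$ are even, $F_2,F_3$ are odd, and $F=O(z^4)$ at $0$. Hence, as $z\to0^+$,
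$$R=1+[F_0]+[F_1]\sigma_1+z(P_3\sigma_3+P_2J)+o(z),\qquad P_3=2[YF_3],\quad P_2=2[XF_2].$$
The matrix $\Delta^*$ has only $\sigma_1$ and $\sigma_3$ components. So (2.11) yields
$$[F_0],\,[F_1]=O\Big(\frac c\Lambda\Big),\qquad P_3=O\Big(\frac{c^2}{s\Lambda}\Big),\qquad P_2=O\Big(\frac c{s\Lambda^2}\Big).$$

Near $0$ on the right, $\beta=\pi/4-z\cot\theta+O(z^3)$. To first order the columns of $M$ are then $e_++z\cot\theta\,e_-$ and $-(e_--z\cot\theta\,e_+)$. The columns of $RM$ have the directions (2.2). With $d_\pm=1+[F_0]\pm[F_1]$, comparison gives
$$\cot\theta_{k+1}=\frac{d_-\cot\theta+P_3-P_2}{d_+},\qquad\cot\theta_k=\frac{d_+\cot\theta-P_3-P_2}{d_-}.$$
Adding and subtracting, and using (2.11) again, we get
$$\cot\theta_k+\cot\theta_{k+1}=2\cot\theta\,\big(1+O(\Lambda^{-2})\big), \tag{2.12}$$
$$\cot\theta_k-\cot\theta_{k+1}=\frac4s\,[c\Delta_1^*-sY\Delta_3^*]+O\Big(\frac{c^2}{s\Lambda^2}\Big).$$

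By (2.8) and (2.9), on $\partial\mathcal D$ we have $c\Delta_1^*-sY\Delta_3^*=-i\sqrt{1+t^2}/(12\eta)$. This function is meromorphic in $\mathcal D$. Its only pole is at $t=i$, where it behaves like $-it^3/(4B(1+t^2))$. Also $dz/z=-dt/(sY)$, and $sY=ic$ at $t=i$. The residue is therefore $-1/(8Bc)$. The two clockwise loops contribute equally, so
$$\cot\theta_k-\cot\theta_{k+1}=\frac c\Lambda\cot\theta\,\big(1+O(\Lambda^{-1})\big). \tag{2.13}$$

Finally, $x\mapsto\operatorname{arccot}((1+x)\cot\theta)$ has derivative $-sc(1+O(x))$, uniformly in $\theta$. Since $sc^2/\Lambda=1/\nu'(\theta)$, the theorem follows from (2.12) and (2.13). $\square$

**Remark.** Recall that $\Lambda\ge k\cos^3\theta$. For $\theta\le\pi/2-\varepsilon$ and $k\ge k_0(\varepsilon)$, the theorem thus applies to every minimum phase orthonormal filter with monotone response. In that range it shows that $\theta_k<\theta_{k+1}$.

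# Chapter 3. The Angles of the Daubechies Filters

From now on $H$ is the Daubechies filter and $N$ is large.

## 3.1. The counting function

The substitution $1-u^2=(1-x^2)e^{-v/N}$, followed by analytic continuation, gives for $\operatorname{Re}x>0$
$$1-D(x)=\frac\gamma{2N}(1-x^2)^N\int_0^\infty\frac{e^{-v}\,dv}{\sqrt{1-(1-x^2)e^{-v/N}}}. \tag{3.1}$$
For $0<x<1$ the radicand lies between $x^2$ and $x^2+v/N$. By Jensen's inequality,
$$(x^2+1/N)^{-1/2}\le\frac{2N\,(1-D(x))}{\gamma\,(1-x^2)^N}\le\frac1x. \tag{3.2}$$
Put $x=\cos\omega$. The upper bound gives
$$-A'(\omega)=\frac{\gamma\sin^{2N-1}\omega}{1-D^2}\ge N\cot\omega,$$
so $H$ is $N$-monotone.

It follows that $a=A+N\log\sin\omega$ is nonincreasing and nonnegative. In particular $1-D\le2e^{-Nx^2}$. Together with (3.2), this gives
$$a=\tfrac12\log\big(2\sqrt{\pi N}\,x\big)+O\Big(\log\Big(1+\frac1{Nx^2}\Big)\Big). \tag{3.3}$$
Define
$$\Phi_N(\theta)=\big(N-\tfrac12\big)\theta+\tfrac12\tan\theta\,\log\big(4\sqrt{\pi N}\cos\theta\big).$$

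**Proposition 3.1.** *We always have $\pi\nu'\ge N$. If $Nc^2\ge2$ and $\ell=\log(Nc^2)/(Nc^2)$, then*
$$\pi\nu=\Phi_N(\theta)+O(\ell\tan\theta),\qquad0\le\pi\nu-N\theta\le CNsc\,\ell,\qquad\pi\nu'\le N(1+C\ell).$$

*Proof.* Since $\int\kappa\cot\omega\,d\omega=\theta$, we have $\pi\nu-N\theta=\int\kappa\,(-a')\,d\omega$. As $0\le\partial_\theta\kappa\le\kappa/(sc)$, this implies
$$0\le\pi\nu'-N\le\frac{\pi\nu-N\theta}{sc}.$$
Now integrate by parts and put $\kappa=u\tan\theta$. This gives
$$\pi\nu-N\theta=\tan\theta\int_0^1a\,du,\qquad x^2=\frac{1-u^2}{1+u^2\tan^2\theta}\ge c^2(1-u).$$
An elementary integration gives $\int_0^1\log x\,du=\log(2c)-\theta\cot\theta$. The error in (3.3) integrates to $O(\ell)$. This proves the first formula, and the other two follow. $\square$

## 3.2. The first angles

Theorem 2.1 does not cover bounded $k$, but there we can pass to the limit directly. Let $g_k$ be the odd part of $H_k$ divided by its even part. By (2.1),
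$$g_0=\tanh\psi,\qquad g_k=\frac{1-\alpha_kg_{k-1}/z}{g_{k-1}+\alpha_kz},\qquad\alpha_k=\frac1{g_{k-1}'(0)}.$$
By (3.3), $\int\sin\omega\,d\mu=N+O(\log N)$. So (2.3) shows that $g_0(\pi v/2N)\to\tanh v$ near $v=0$.

Lambert's continued fraction says that the functions $\varphi_0=\tanh v$ and $\varphi_k=1/\varphi_{k-1}-(2k-1)/v$ satisfy $\varphi_k=v/(2k+1)+O(v^3)$. By induction, $g_k(\pi v/2N)\to\varphi_k(v)$ coefficient by coefficient. Hence, for each fixed $k$,
$$N\alpha_k\to\pi\big(k-\tfrac12\big). \tag{3.4}$$

## 3.3. The last angles

Here we use a Hankel system of Gelfand–Levitan–Marchenko type. A system of the same kind computes phase factors for quantum signal processing in [1].

Put $\Pi(z)=H(z)H(-z)$, and expand $D(Y)/\Pi=\sum p_nz^{-n}$ in $0<|z|<1$. Only odd $n\le2N-1$ occur.

Let $\tilde v_k(z)=\sigma_3v_k(-1/z)$, so that $T\tilde v_0=(-z)^{-k}\tilde v_k$. Since $H(z)H(1/z)=1+D(Y)$,
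$$\tilde v_0+\frac{D(Y)}\Pi v_0=\Big(\frac1{H(-z)},-\frac1{H(z)}\Big)^t.$$
Apply the polynomial matrix $z^kT$. The second component shows that
$$H_k(1/z)-(-1)^kz^{2k}H_k(-z)\,D(Y)/\Pi$$
is analytic at $0$.

Write $H_k/H_k(0)=1+\sum_{i\ge1}x_iz^i$. Comparing negative powers gives the finite system $\mathbf x=\mathbf p+S\mathbf x$, where
$$\mathbf p_i=(-1)^kp_{2k+i},\qquad S_{ij}=(-1)^{k+j}p_{2k+i+j}.$$
The matrix $S$ is real and skew-symmetric, so $\|\mathbf x\|\le\|\mathbf p\|$. The first row then gives
$$\big|\cot\theta_{k+1}-(-1)^kp_{2k+1}\big|\le\sum_{n>2k}p_n^2. \tag{3.5}$$

**Proposition 3.2.** *Fix $K>0$. For large $N$ and $k\ge N/2-K\sqrt N$,*
$$|\theta_k-\pi/2|\le C_KN^{-1/2}e^{-(k-N/2)^2/N}.$$

*Proof.* On the unit circle $|\Pi|^2=1-D^2$. The lower bound in (3.2) therefore gives
$$\big|(1-z^2)/2\big|^{2N}\le C\,|\Pi|^2\,\big|1+\sqrt N(1+z^2)\big|.$$
By the maximum principle this persists in the disc, and so
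$$|\Pi|^{-1}\le C|zX|^{-N}\big(1+\sqrt N\,|1+z^2|\big)^{1/2}.$$

Next take $x=Y$ in (3.1), and write $|X|^2=e^{v_*/N}$. The radicand has modulus at least $b\min(1,|v-v_*|/N)$, so the integral is $O(\sqrt N)$. Hence $|1-D(Y)|\le C|X|^{2N}$ in the right half disc.

For odd $n\ge1$, parity gives $p_n=\frac1{\pi i}\int z^{n-1}D(Y)\,dz/\Pi$ along the right half of the circle $|z|=e^{-\lambda}$. Write $D=(D-1)+1$, and move the integral of the second term to the diameter.

On the half circle, $|X|^2=\cosh^2\lambda-\cos^2(\arg z)$. At $z=\pm ie^{-u}$ we have $|X|=\cosh u$. For $0<\lambda\le1$ it follows that
$$|p_n|\le\frac C{\sqrt N}(1+\sqrt N\lambda)^{1/2}e^{-(n-N)\lambda+N\lambda^2/2}+C\int_\lambda^\infty\frac{e^{-(n-N)u}}{\cosh^Nu}(1+\sqrt Nu)^{1/2}du.$$
Put $\xi=(n-N)/\sqrt N$ and choose $\lambda=\max(\xi,1)/\sqrt N$. Using $\log\cosh u\ge b\min(u^2,u)$, we get
$$|p_n|\le C_KN^{-1/2}e^{-\xi^2/3}\qquad(\xi\ge-3K).$$
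Insert this in (3.5), with $k-1$ in place of $k$. The claim follows from $|\theta_k-\pi/2|\le|\cot\theta_k|$ and $(2k-1-N)^2/3\ge(k-N/2)^2-1$. $\square$

## 3.4. The law of the angles

The three ranges now fit together.

**Theorem 3.1.** *There are absolute constants $b,C,K>0$ such that, for all sufficiently large $N$, the angles of the minimum phase Daubechies filter of length $2N$ have the following properties.*

*(a) We have*
$$\frac b{\sqrt N}\le\max_{1\le k\le N}\Big|\theta_k-\min\Big(\frac{\pi k}N,\frac\pi2\Big)\Big|\le\frac C{\sqrt N}.$$

*(b) For $K\le k\le N/2-K\sqrt N$ and $y=1-2k/N$,*
$$\big(N-\tfrac12\big)\theta_k+\frac{\alpha_k}2\log\big(4\sqrt{\pi N}\cos\theta_k\big)=\pi\big(k-\tfrac12\big)+O\Big(\frac1{ky^3}+\frac{\log(Ny^2)}{Ny^3}\Big),$$
$$\theta_{k+1}-\theta_k=\frac\pi N\Big(1+O\Big(\frac1k+\frac{\log(Ny^2)}{Ny^2}\Big)\Big).$$

*(c) The numbers $\alpha_k$ with $1\le k\le N/2-K\sqrt N$ are positive and strictly increasing.*

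*(d) For $k\ge N/2$ we have $|\theta_k-\pi/2|\le CN^{-1/2}e^{-(k-N/2)^2/N}$.*

*Proof.* Let $k$ be as in (b). Since $\pi\nu'\ge N$, the equation $\nu(\theta)=k$ has a solution $\theta\le\pi k/N$. Thus $c\ge y$ and $Nc^2\ge4K^2$. Proposition 3.1 gives
$$0\le\pi k/N-\theta\le Csc\,\ell. \tag{3.6}$$
For large $K$ it follows that $s\asymp k/N$, $c\asymp y$ and
$$\Lambda^{-1}\le\frac C{ky^2}\le C\Big(\frac1k+\frac1{Ny^2}\Big).$$
So Theorem 2.1 applies with $m=N$ and $\delta=1$. It gives the second formula in (b), and also
$$\theta_k-\theta=-\frac\pi{2N}\big(1+O(\ell+\Lambda^{-1})\big)+O\Big(\frac{sc}{\Lambda^2}\Big)=O\Big(\frac{sc}\Lambda\Big). \tag{3.7}$$
Between $\theta_k$ and $\theta$ we have $\Phi_N'=N(1+O(\ell))$. Since $\Phi_N(\theta)=\pi k+O(\ell\tan\theta)$, the first formula in (b) follows.

Part (c) follows from (b), (3.7) and (3.4). Part (d) is contained in Proposition 3.2.

The upper bound in (a) follows from (3.4) for $k<K$, from (3.6) and (3.7) in the range of (b), and from Proposition 3.2 for the remaining $k$.

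For the lower bound, use (b) with $y\sim K'/\sqrt N$, where $K'$ is a large fixed number. The logarithmic term on the left is at least $b\sqrt N\log K'/K'$, and the error is $O(\sqrt N\log K'/K'^3)$. Hence $\pi k-N\theta_k$ is at least a positive constant times $\sqrt N$. $\square$

## 3.5. Operation count

In [6], one level of the periodic transform on $n$ points costs $(N+1)n$ multiplications: $n$ for each layer of rotations and $n$ for normalization.

**Corollary 3.1.** *Let $N$ be large and $0<\varepsilon<1$. One level of the periodic Daubechies transform is within $\varepsilon$, in operator norm, of an exactly orthogonal transform that needs at most $\big(N/2+\sqrt{N\log(C/\varepsilon)}+2\big)n$ multiplications.*

*Proof.* Replace $\theta_k$ by $\pi/2$ for $k>k_1=\lceil N/2+\sqrt{N\log(C/\varepsilon)}\,\rceil$. These layers become signed permutations. All layers are orthogonal, so the product changes by at most $\sum_{k>k_1}|\theta_k-\pi/2|$. By Theorem 3.1(d) this is at most $\varepsilon$ if $C$ is large enough. $\square$

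**Remark.** The shortened transform need not have exact vanishing moments, and we do not claim that it is the cheapest approximation.

## 3.6. Comparison with the tabulated values

Theorem 3.1 is asymptotic, but the formula in (b) is already close for $N=10$. Table 1 uses the values of $\alpha_k$ listed in [6].

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\alpha_k$ | 0.1417 | 0.4468 | 0.8290 | 1.3942 | 2.4030 |
| $\Phi_{10}(\theta_k)/\pi$ | 0.496 | 1.485 | 2.469 | 3.439 | 4.381 |
| $k-\frac12$ | 0.5 | 1.5 | 2.5 | 3.5 | 4.5 |

*Table 1. The quantization rule for the Daubechies filter of length 20.*

## 3.7. Conclusion

For large $N$, the first half of the Daubechies angles follow an arithmetic progression and the second half are close to right angles. The two regimes meet in a window of width $O(\sqrt N)$.

The tables suggest that $0<\theta_1<\dots<\theta_N<\pi/2$ for every $N$. We have proved this ordering only for large $N$ and indices up to $N/2-K\sqrt N$. The full statement remains open.
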